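# Limits of Noise Allocation in Federated Learning with Gaussian-Perturbed Local Steps

Claude

*Autonomous unpublished manuscript*

***Abstract*—Differentially private SCAFFOLD adds Gaussian noise to every local gradient, and Chang, Seif and Tandon proposed to save communication by varying this noise over time. We study how much any such allocation can gain in the worst case. For smooth convex losses in high dimension, we prove a lower bound for every algorithm that sees the losses only through Gaussian-perturbed gradients, under every noise allocation fixed in advance. The bound holds even when all users have the same loss. For schedules common to all users, a drift-controlled algorithm with constant noise matches it within a factor $O(\sqrt{\log R})$ after $R$ rounds. This upper bound needs enough rounds to visit every user, enough full-gradient local steps, and residual heterogeneity no larger than the noise level. Under the same conditions, sampling fewer users can save a polynomial factor. With $K$ users and a large smoothness constant, the best accuracy allowed by a per-user budget takes $\tilde\Theta(K)$ rounds under full participation with a common schedule. It takes $\tilde\Theta(\sqrt K)$ rounds with $\sqrt K$ users per round, which is optimal up to logarithms among all allocations.**

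***Index Terms*—Federated learning, Rényi Differential Privacy, Noise Allocation, Lower Bounds, Sampling.**

## I. Introduction

In federated learning (FL), users train a shared model through a parameter server (PS) and keep their data on their own devices. Communication is expensive, so each user takes many local steps between two rounds. When the data are heterogeneous, these steps pull the local models apart. SCAFFOLD [1] corrects this drift with control variates.

Differential privacy (DP) introduces a second source of drift, because each local gradient is perturbed with Gaussian noise. Private versions of SCAFFOLD were analyzed by Chang, Seif and Tandon [2] and by Noble, Bellet and Dieuleveut [3]. The convergence theorem of [2] allows a different noise variance for every user, round and local iteration. That paper uses this freedom in two schemes that hold the noise constant and then let it decay geometrically. It also concludes from its bound that sampling more users speeds up convergence. We ask how far these results can be improved when both the algorithm and the noise allocation may be chosen freely.

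Existing lower bounds do not answer this question. The drift caused by noise has been quantified for particular algorithms, namely FedAvg [4] and SCAFFOLD [5], [6]. The optimal error under record-level privacy is studied in [7], [8], where the barriers on communication come from heterogeneous data. Lower bounds for private gradient oracles [9] concern oracle complexity in the centralized setting.

The closest result is the algorithm-independent bound of Woodworth, Bullins, Shamir and Srebro [10]. Its noise is adversarial: it depends on the query and usually erases the next useful coordinate. Methods that exploit smooth sample losses can escape that bound. Dahan et al. [11] obtain a number of rounds that does not grow with the sample size, and Novoselov et al. [12] accelerate on empirical Moreau envelopes by reusing samples. Privacy noise differs from both settings. It is additive and independent of the query. It also cannot be reused, since the difference of two answers with the same noise would be unprotected.

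**Main Contributions:** We consider smooth convex losses and algorithms that perturb every gradient evaluation.

1. We prove a lower bound, in high dimension, for every noise allocation fixed in advance (Theorem 1). It holds for identical users, so drift control cannot remove it. To our knowledge, it is the first algorithm-independent bound showing that isotropic Gaussian noise alone forces communication, however many local steps are taken.
2. We give a drift-controlled algorithm with constant noise (Theorem 2). With enough rounds and local steps, and small residual heterogeneity, it is within $O(\sqrt{\log R})$ of the best algorithm under any common schedule with the same budget. Its error can be polynomially smaller than the bound of [10], so that bound does not extend to privacy noise.
3. Under these conditions, we determine up to logarithms how many rounds are needed for optimal accuracy, for every number of sampled users (Corollary 2).

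## II. System Model & Problem Statement

There are $K$ users. User $k$ has $D$ records and a convex, $L$-smooth average loss $f_k:\mathbb R^d\to\mathbb R$. The global loss $F=\frac1K\sum_kf_k$ has a minimizer $w^*$ with $\|w^*\|\le W$. The *error* of an output $\hat w$ is $\mathbb E[F(\hat w)]-F(w^*)$. The letters $c_0$ and $C_0$ denote positive absolute constants, which may change between statements.

**Definition 1.** *(Gaussian-gradient algorithm) In each round $r=1,\dots,R$, every user $k$ in a set $\mathcal S^{(r)}$ makes $\tau$ successive queries. Its $t$-th query $y\in\mathbb R^d$ is answered by*
$$\nabla f_k(y)+n_{k,t}^{(r)},\qquad n_{k,t}^{(r)}\sim\mathcal N\big(0,(\sigma_{k,t}^{(r)})^2I\big),$$
*with independent noises. A query may depend on the algorithm's randomness, on all answers from earlier rounds, and on the same user's earlier answers in the current round. The output may depend on all answers. The sets $\mathcal S^{(r)}$ and the variances are chosen before training, possibly at random, independently of the losses.*

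This definition covers DP SCAFFOLD and DP FedAvg with any learning rates, momentum or averaging. It places no limit on memory, message size or the norm of a query.

**Definition 2.** *(Precision) A query with variance $\sigma^2$ per coordinate has precision $1/(d\sigma^2)$. We write $P_k^{(r)}$ for the total precision of the queries of user $k$ in round $r$, with $P_k^{(r)}=0$ for an absent user.*

**Definition 3.** *(Common schedule) An allocation is a common schedule if $|\mathcal S^{(r)}|=S$ in every round and the variances are deterministic and do not depend on $k$. We then write $P_r$ for the precision of a participant in round $r$, and set $\Lambda=\sum_rP_r$ and $p=S/K$.*

Precision measures the privacy budget. Suppose that the gradient of each record's loss has norm at most $C_g$. By the Gaussian mechanism and composition [13], user $k$ has $(\alpha,\epsilon)$-Rényi DP against the PS with
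$$\epsilon=\frac{2\alpha dC_g^2}{D^2}\sum_rP_k^{(r)}. \tag{1}$$
The central leakage stated in [2, Theorems 1 and 2] equals $24\alpha p^2dC_g^2\Lambda/D^2$ in our notation. For fixed $S$, two common schedules therefore have the same budget in the sense of [2] exactly when they have the same $\Lambda$.

Schemes 1 and 2 of [2] are common schedules. After a threshold round $R_{\rm th}$ they satisfy $P_r=\bar\beta P_{r+1}$. Here $\bar\beta=\beta$ in Scheme 1 and $\bar\beta=\beta^\tau$ in Scheme 2, where $\beta$ is the decay factor.

## III. Main Results & Discussions

We first state the lower bound and specialize it to common schedules. We then present the matching algorithm and derive the communication cost.

### A. Lower Bound

**Theorem 1.** *Consider any Gaussian-gradient algorithm. Let $G>0$ and $N\ge1$ be such that, almost surely,*
$$\sum_{r=1}^R\Big[G^2\max_kP_k^{(r)}+\min\Big\{1,\;G^2\sum_kP_k^{(r)}\Big\}\Big]\le N. \tag{2}$$
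*Suppose that $d\ge C_0N^3\log(2NKR\tau)$. Then there is a convex, $L$-smooth, $\min\{G,LW\}$-Lipschitz function $F$, with a minimizer of norm at most $W$, such that for $f_1=\dots=f_K=F$,*
$$\mathbb E[F(\hat w)]-F(w^*)\ge c_0\min\Big\{\frac{GW}{N},\;\frac{LW^2}{N^2}\Big\}. \tag{3}$$

The proof is in Appendix A. As in [10], [14], the hard loss is a chain of hidden random directions that must be discovered in order. Gaussian noise cannot erase the next direction. A user with a weakly correlated estimate of it could try to scale that estimate up and activate the following link.

We prevent this by letting the activation threshold of every link grow with the part of the query that lies outside the chain. This adapts the wall function of Bubeck et al. [15], which was designed for exact, nonsmooth, parallel oracles. Our wall is smooth and acts on each link. We also have to show that it reveals no more about the next direction, up to a constant, than a single link does.

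**Corollary 1.** *Let $d\ge C_0R^3\log(2KR\tau)$. Under any common schedule, every Gaussian-gradient algorithm has error at least*
$$c_0\Bigg(\underbrace{\min\Big\{LW^2,\frac{W}{\sqrt{S\Lambda}}\Big\}}_{\text{averaged noise}}+\underbrace{\min\Big\{\frac{LW^2}{R^2},\frac{W}{\sqrt{R\Lambda}}\Big\}}_{\text{drift caused by noise}}\Bigg) \tag{4}$$
*on some instance with identical users. For Schemes 1 and 2 with $\bar\beta<1$, the bound also holds with $R$ replaced by $\min\{R,R'\}$, where*
$$R'=R_0\log(eSR_0),\qquad R_0=R_{\rm th}+\frac1{1-\bar\beta}.$$

The corollaries are proved in Appendix C. The schedule enters (4) only through its budget $\Lambda$. For geometric decay with fixed $\Lambda$, $R_{\rm th}$ and $\bar\beta$, the second term does not vanish even as $R\to\infty$.

In the hard instance, every record can be given the loss $F$. Mini-batch gradients then equal full gradients, so the bounds hold for every data sampling rate. If a bound $C_g$ on record gradients is prescribed, Theorem 1 applies with any $G\le C_g$. When $LW\le C_g$, it applies with every $G$, and the lower bounds in both corollaries are unchanged.

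### B. Convergence Analysis

Control variates remove a constant offset between local and global gradients. We measure what remains by a number $\zeta$ such that
$$\|\nabla(f_k-F)(w)-\nabla(f_k-F)(0)\|\le\zeta\quad\text{for all }k\text{ and }w. \tag{5}$$
The offsets $\nabla(f_k-F)(0)$ may be arbitrarily large.

Our algorithm uses full local gradients, an even $\tau$, and one variance $\sigma^2$ throughout. Set
$$P=\frac{\tau}{d\sigma^2},\qquad \Gamma^2=\frac1P+\zeta^2,\qquad J=R-\lceil K/S\rceil-1,\qquad \ell=4\log J,$$
$$\lambda=\frac{\Gamma J\sqrt\ell}{W},\qquad \eta=\frac{\ell}{\lambda\tau},\qquad \gamma=\min\Big\{\frac1{4\lambda},\frac{W\sqrt S}{\Gamma J^{3/2}}\Big\}.$$
Let $\Pi$ be the projection onto $\mathbb B=\{w:\|w\|\le W\}$.

**Algorithm 1** Accelerated Drift Control with Constant Noise

1. Visit all users in $\lceil K/S\rceil$ rounds, each at most twice. User $k$ sets $c_k$ to the average of $\tau$ noisy gradients at $0$. The PS sets $c=\frac1K\sum_kc_k$ and $w_0=z_0=0$.
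2. For $j=1,\dots,J$:
   - The PS samples $S$ users uniformly and sends them $c$ and $x=x_j=w_{j-1}+\frac2{j+1}(z_{j-1}-w_{j-1})$.
   - Each sampled user sets $y_0=x$ and, for $t=1,\dots,\tau$, computes
   $$y_t=y_{t-1}-\eta\big(\nabla f_k(y_{t-1})+n_t-c_k+c+\lambda(y_{t-1}-x)\big). \tag{6}$$
   It returns $\bar y_k=\frac2\tau\sum_{t>\tau/2}y_t$.
   - The PS sets $g_j=\frac\lambda S\sum_k(x-\bar y_k)$, $z_j=\Pi(z_{j-1}-\gamma jg_j)$ and $w_j=w_{j-1}+\frac2{j+1}(z_j-w_{j-1})$.
3. A last uniform sample of users runs (6) with $x=w_J$. The output is the average of their $\bar y_k$.

In the *mini-batch variant*, each sampled user averages $\tau$ noisy gradients at $x_j$ and adds $c-c_k$, and $g_j$ is the mean of these vectors. This variant uses $\lambda=L$ in the definition of $\gamma$ and outputs $w_J$.

**Theorem 2.** *Suppose that the $f_k$ are convex and $L$-smooth and satisfy (5). Let $R\ge2\lceil K/S\rceil+2$ and $\tau\ge16R^2\log R+4L^2W^2P$. In every dimension, Algorithm 1 or its mini-batch variant, chosen according to the minimum below, satisfies*
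$$\mathbb E[F(\hat w)]-F(w^*)\le C_0\Big(\frac{\Gamma W}{\sqrt{SR}}+\min\Big\{\frac{LW^2}{R^2},\frac{\Gamma W\sqrt{\log R}}{R}\Big\}\Big). \tag{7}$$

The proof is in Appendix B. The privacy noise turns (6) into a Langevin sampler. Its mean gives the gradient of one fixed smooth convex function, so the drift changes the objective once and does not accumulate under acceleration. That function is the local entropy of Chaudhari et al. [16], who also estimate its gradient by Langevin steps. The proximal term is that of FedProx [17], and the PS runs Lan's accelerated method [18].

The condition on $\tau$ costs no privacy, because $\tau$ and $\sigma^2$ can be increased together with $P$ fixed. Suppose that $\zeta^2\le1/P$. Since $\Lambda=RP$, and since the output $0$ has error at most $LW^2/2$, the bounds (4) and (7) match within $O(\sqrt{\log R})$. Thus, under the conditions of both results, *no common schedule improves the minimax error of constant noise by more than this factor*. This worst-case statement does not exclude gains on particular datasets, such as those reported in [2].

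For $S=K$ and adversarial noise of the same variance, the lower bound of [10] contains the term
$$\min\Big\{\frac{LW^2}{R^2\log^2K},\frac{W}{\sqrt{RP}}\Big\}.$$
When $K\ge R$, $\zeta=0$, and $L$ and $\tau$ are large, (7) is smaller by a factor of order $\sqrt{R/\log R}$. An analysis that uses only the mean and variance of the privacy noise, as in [2], therefore cannot give the optimal rate.

### C. Communication Cost

We now give each user a budget $\sum_rP_k^{(r)}\le Q$, which fixes its guarantee (1). Define
$$\mathcal E^*=\frac{W}{\sqrt{KQ}},\qquad R_{\rm mb}=\sqrt{LW^2/\mathcal E^*}.$$
Theorem 1 with $G^2=1/(KQ)$ and $N=2$ shows that the worst-case error is at least of order $\min\{\mathcal E^*,LW^2\}$. The quantity $R_{\rm mb}$ is the number of rounds at which the mini-batch term $LW^2/R^2$ falls to $\mathcal E^*$.

**Corollary 2.** *Fix $A\ge1$, and let $LW^2\ge C_0A\mathcal E^*$ and $d\ge C_0R^3\log(2KR\tau)$. Suppose that a Gaussian-gradient algorithm respects the budgets and has error at most $A\mathcal E^*$ on all instances with identical users. Then, for a constant $c_A>0$ depending only on $A$:*

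*(a) Under any allocation, $R\ge c_A\min\{\sqrt K,R_{\rm mb}\}$.*

*(b) Under a common schedule, $R\ge c_A\big(K/S+\min\{S,R_{\rm mb}\}\big)$.*

*Conversely, suppose that $\zeta^2\le1/Q$. For every $S$ and $d$, constant noise with sufficiently large $\tau$ achieves error $O(\mathcal E^*)$ within the budgets, using*
$$R=O\Big(\frac KS\log(2K)+\min\{S\log(2S),R_{\rm mb}\}\Big) \tag{8}$$
*rounds.*

For $R_{\rm mb}\ge K$, this gives the following round complexities.

| Participation | Noise allocation | Rounds for error $O(\mathcal E^*)$ |
|---|---|---|
| $S=K$ | constant | $\tilde\Theta(K)$ |
| $S=K$ | best common schedule | $\tilde\Theta(K)$ |
| $S=\lceil\sqrt K\rceil$ | constant | $\tilde\Theta(\sqrt K)$ |
| arbitrary | best allocation | $\tilde\Theta(\sqrt K)$ |

A user who participates less often can spend more precision in each round, and so it drifts less. In this regime, sampling as many users as possible is polynomially suboptimal. For comparison, the learning-rate restriction in [2, Theorem 3] leaves a term of order $LW^2/R$, so that bound needs order $R_{\rm mb}^2$ rounds or more.

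## IV. Conclusion

We proved a high-dimensional lower bound for FL with Gaussian noise at every local step, valid for all allocations fixed in advance. With enough rounds and local steps, and small residual heterogeneity, constant noise is nearly optimal among common schedules, while user sampling can reduce the number of rounds quadratically. The lower bound does not cover private algorithms that compute with exact gradients and perturb only their messages. It remains open to remove the factor $\sqrt{\log R}$ and to find the exact rate of each individual nonuniform schedule.

## Appendix A: Proof of Theorem 1

### 1) Reduction to stages

Let $b=1/(512G^2)$. A *run* is a sequence of queries whose total precision, excluding the last query, is at most $b$. Any sequence of total precision $P$ can be cut into at most $1+P/b$ runs, by closing a run as soon as its precision exceeds $b$.

Condition on the algorithm's randomness. We arrange the queries into *stages*. Each stage is a collection of runs, and a query depends only on earlier stages and on earlier answers in its own run.

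Call round $r$ *heavy* if $\sum_kP_k^{(r)}>b$, and *light* otherwise. By (2), there are $h\le512N$ heavy rounds.

- In a heavy round, cut each user's queries into runs, and let the $j$-th runs of all users form one stage. This gives at most $1+\max_kP_k^{(r)}/b$ stages.
- In each of the at most $h+1$ maximal blocks of light rounds, list the queries round by round and user by user. Cut this list into runs, and make each run a stage.
- Treat the output as the only query of a final stage.

By (2), there are at most $2h+2+512N\le1538N$ stages. Insert empty stages so that there are exactly $n=\lceil1538N\rceil$, with the output in stage $n$.

### 2) The hard function

Let $v_1,\dots,v_n$ be a uniformly random orthonormal system in $\mathbb R^d$. In this appendix, for $x\in\mathbb R^d$ we write
$$x_j=\langle x,v_j\rangle,\qquad z_i=x-\sum_{j=1}^ix_jv_j,$$
and we set $x_0=8n$ and $v_0=0$.

*The wall.* Let $\theta=1/(8n^2)$ and $H(e)=\sqrt{1+\|e\|^2/n}$. The function $H$ is convex, $n^{-1/2}$-Lipschitz and $n^{-1}$-smooth. From $\nabla H(e)=e/(nH(e))$ we obtain
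$$\|\nabla H(e)-\nabla H(e')\|\le\frac{2\|e-e'\|}{nH(e)}. \tag{9}$$
For $0\le i\le n$, define
$$U_i(x)=\min_{a\in\mathbb R^i}\Big\{H\Big(x-\sum_{j=1}^ia_jv_j\Big)+\theta\|a\|_1\Big\}.$$
Let $e_i$ be the argument of $H$ at the minimum. As an infimal convolution with $H$, the function $U_i$ is convex, $n^{-1/2}$-Lipschitz and $n^{-1}$-smooth, with $\nabla U_i(x)=\nabla H(e_i)$.

The optimality conditions are $\langle\nabla H(e_i),v_j\rangle\in\theta\,\partial|a_j|$ for $j\le i$. They imply $|a_j|\le|x_j|$ and $|\langle e_i,v_j\rangle|\le\theta nH(e_i)$. The projection of $e_i$ orthogonal to $v_1,\dots,v_i$ is $z_i$, so $\|e_i-z_i\|\le\theta n^{3/2}H(e_i)$. Using (9), we conclude that
$$U_i(x)\ge H(e_i)\ge H(z_i)\ge\max\Big\{1,\frac{\|z_i\|}{\sqrt n}\Big\},\qquad\|\nabla U_i(x)-\nabla H(z_i)\|\le2\theta\sqrt n. \tag{10}$$

*The links.* Define the convex $C^1$ function
$$\chi(t)=\begin{cases}1,&t\le1,\\1+(t-1)^2/8,&1\le t\le3,\\t/2,&t\ge3.\end{cases}$$
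Let $\omega(t)=\chi(t)-t\chi'(t)$, and let $m(s,u)=u\chi(s/u)$ for $u\ge1$. The function $m$ is a perspective, so it is jointly convex. Its partial derivatives are $\chi'(s/u)\in[0,\frac12]$ and $\omega(s/u)\in[0,1]$. It satisfies $m(s,u)\ge\max\{u,s/2\}$, and $m(s,u)=u$ when $s\le u$. Its gradient is $\frac52$-Lipschitz, because its piecewise Hessian has norm $(1+t^2)\chi''(t)/u\le\frac52$ at $t=s/u$.

*The chain.* Define
$$\psi_i(x)=\sum_{j=1}^im\big(x_{j-1}-x_j,U_i(x)\big)+(n-i)U_i(x),\qquad\psi=\psi_n.$$
The function $\psi_i$ involves only $v_1,\dots,v_i$. With $t_j=(x_{j-1}-x_j)/U_i(x)$,
$$\nabla\psi_i(x)=\sum_{j=1}^i\chi'(t_j)(v_{j-1}-v_j)+\Omega_i\nabla U_i(x),\qquad\Omega_i=n-i+\sum_{j=1}^i\omega(t_j)\in[0,n]. \tag{11}$$

**Lemma 1.** *The function $\psi$ is convex, $2\sqrt n$-Lipschitz and $14$-smooth. It has a minimizer of norm at most $8n^{3/2}$, and $\min\psi\le2n$.*

*Proof.* Convexity holds because $m$ is convex and nondecreasing in $u$. For any coefficients $q_j$ we have $\|\sum_jq_j(v_{j-1}-v_j)\|\le2\|q\|$. Hence each of the two terms in (11) has norm at most $\sqrt n$.

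The map $x\mapsto(x_{j-1}-x_j,U_n(x))_{j\le n}\in\mathbb R^{2n}$ is $\sqrt5$-Lipschitz. In the chain rule, the variation of $\nabla m$ contributes at most $\sqrt5\cdot\frac52\cdot\sqrt5$ to the smoothness constant. The variation of $\nabla U_n$ contributes at most $\Omega_n/n\le1$.

A minimizer exists because $\psi(x)\ge nU_n(x)\ge n\theta\|x\|$. The function $U_n$ is convex and is even in each $x_j$ and in $z_n$. Therefore, setting $z_n=0$ and clipping every $x_j$ to $[0,8n]$ does not increase $U_n$. It does not increase any $(x_{j-1}-x_j)_+$ either, so it does not increase $\psi$. This gives the bound on the norm.

At $x=8n\sum_{j}v_j$ all the differences vanish, so $\psi(x)=nU_n(x)\le n(1+8n^2\theta)=2n$. ∎

We will show that, with good probability, the queries of stage $i$ satisfy
$$(\mathrm A_i)\quad|x_i|\le\frac{\|z_{i-1}\|}{4\sqrt n},\qquad\qquad(\mathrm B_i)\quad|x_j|\le\theta\sqrt n\,\|z_i\|\ \text{ for all }j>i.$$

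**Lemma 2.** *Let $1\le i\le n$, and let $x$ satisfy $(\mathrm A_i)$.*

*(a) If $x$ also satisfies $(\mathrm B_i)$, then $\nabla\psi(x)=\nabla\psi_i(x)$.*

*(b) $\|\nabla\psi_i(x)-\nabla\psi_{i-1}(x)\|\le4$.*

*(c) If $i=n$, then $\psi(x)-\min\psi\ge n$.*

*Proof.* Since $\|z_{i-1}\|\le\|z_i\|+|x_i|$, condition $(\mathrm A_i)$ and (10) give $|x_i|\le\|z_i\|/(3\sqrt n)\le U_i(x)/3$.

(a) For $j>i$, condition $(\mathrm B_i)$ and (10) give $|x_j|\le\theta nH(e_i)$. This says that $|\langle\nabla H(e_i),v_j\rangle|\le\theta$. The minimizer defining $U_i(x)$, padded with zeros, is therefore optimal for $U_n(x)$. So $U_n$ and $U_i$ have the same value and gradient at $x$.

We also have $|x_j|\le U_i(x)/8$ for $j>i$. Thus $x_{j-1}-x_j\le U_n(x)$ for every $j>i$, and these links have $\chi'=0$ and $\omega=1$. The claim follows from (11).

(b) By $(\mathrm A_i)$ and (10), $|x_i|\le H(z_{i-1})/4\le U_{i-1}(x)/4$. Dropping $a_i$ from the minimizer defining $U_i(x)$ shows that
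$$0\le U_{i-1}(x)-U_i(x)\le\frac{|x_i|}{\sqrt n}\le\frac{U_{i-1}(x)}{4\sqrt n}.$$
Hence $0\le\log(U_{i-1}(x)/U_i(x))\le1/(3\sqrt n)$.

As functions of $\log u$, the quantities $\chi'(s/u)$ and $\omega(s/u)$ are Lipschitz with constants $\sup|t|\chi''(t)=\frac34$ and $\sup t^2\chi''(t)=\frac94$. So, on passing from $\psi_{i-1}$ to $\psi_i$, each $\chi'(t_j)$ with $j<i$ changes by at most $1/(4\sqrt n)$. Similarly,
$$|\Omega_i-\Omega_{i-1}|\le\tfrac34\sqrt n+1\le\tfrac74\sqrt n.$$
By (9) and (10),
$$\|\nabla U_i(x)-\nabla U_{i-1}(x)\|\le4\theta\sqrt n+\frac{2|x_i|}{nH(z_{i-1})}\le\frac1n.$$

Now compare the two gradients using (11). The links $j<i$ contribute at most $\frac12$, and the new link contributes at most $\frac{\sqrt2}2$. The change of $\Omega$ contributes at most $\frac74$, and the change of $\nabla U$ at most $1$. The total is less than $4$.

(c) We have $|x_n|\le U_n(x)/3\le\psi(x)/3$. Summing $m(s,u)\ge s/2$ over the links gives
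$$\psi(x)\ge\frac{8n-x_n}2\ge4n-\frac{\psi(x)}6.$$
Thus $\psi(x)\ge3n$, and Lemma 1 completes the proof. ∎

### 3) Each stage reveals one direction

Set
$$G'=\min\Big\{G,\frac{LW}{56n}\Big\},\qquad g=\frac{G'}{2\sqrt n},\qquad s=\frac{W}{8n^{3/2}},\qquad F(w)=gs\,\psi(w/s).$$
By Lemma 1, $F$ is convex, $G'$-Lipschitz and $L$-smooth, with a minimizer of norm at most $W$. We identify a query $w$ with $x=w/s$, so that its mean answer is $g\nabla\psi(x)$. There are at most $n_q=KR\tau+1$ queries, and we may assume $d\ge2n$.

Consider a *hybrid execution* with the same noises, in which the mean answers in stage $i$ are $g\nabla\psi_i(x)$. Let $\mathcal G$ be the event that, for every $i$, all hybrid queries of stage $i$ satisfy $(\mathrm A_i)$ and $(\mathrm B_i)$. On $\mathcal G$, Lemma 2(a) and induction show that the hybrid and true executions coincide. By Lemma 2(c), the excess loss of the output is then at least $gsn=G'W/(16n)$. It remains to prove that $\Pr(\mathcal G)\ge\frac12$.

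We use the standard bound $\Pr(|\langle v,z\rangle|>t\|z\|)\le2e^{-d't^2/2}$, valid for fixed $z$ and a uniform unit vector $v$ in dimension $d'$.

*Condition $(\mathrm B_i)$.* A hybrid query of stage $i$ is determined by $v_1,\dots,v_i$, the noises and the algorithm's randomness. Given these, each $v_j$ with $j>i$ is a uniform unit vector in a subspace of dimension at least $d/2$ that contains $z_i$. Also $x_j=\langle z_i,v_j\rangle$. The probability that any query violates its condition $(\mathrm B_i)$ is therefore at most $2nn_qe^{-d/(256n^3)}$.

*Condition $(\mathrm A_i)$.* Fix a run of stage $i$. Condition on $v_1,\dots,v_{i-1}$, the algorithm's randomness and the noises of earlier stages. This fixes the earlier stages and leaves $v_i$ uniform on the unit sphere orthogonal to $v_1,\dots,v_{i-1}$.

The queries of the run are determined by its answers other than the last. We compare two laws for these answers.

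- Under $\mathbb P_0$, every mean answer is $g\nabla\psi_{i-1}(x)$. This law does not depend on $v_i$.
- Under $\mathbb P_v$, we set $v_i=v$. The mean answer is $g\nabla\psi_i(x)$ if $x$ satisfies $(\mathrm A_i)$, and $g\nabla\psi_{i-1}(x)$ otherwise.

Let $\mathcal V_v$ be the event that some query of the run violates $(\mathrm A_i)$ with $v_i=v$. The second process agrees with the hybrid run until the first violation. So the hybrid run has a violation with probability $\mathbb E_v\mathbb P_v(\mathcal V_v)$. Under the first law, the bound on the sphere gives
$$\mathbb E_v\mathbb P_0(\mathcal V_v)\le2n_qe^{-d/(64n)}.$$

By Lemma 2(b), the two conditional means differ by at most $4g$ after every history. For Gaussians with covariance $\sigma^2I$ and such means, the likelihood ratio has second moment at most $e^{16g^2/\sigma^2}$. The answers in question have $\sum_t\sigma_t^{-2}\le db$. Successive conditioning gives
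$$\mathbb E_{\mathbb P_0}\Big[\Big(\frac{d\mathbb P_v}{d\mathbb P_0}\Big)^2\Big]\le e^{16g^2db}\le e^{d/(128n)}.$$
By the Cauchy–Schwarz inequality, $\mathbb E_v\mathbb P_v(\mathcal V_v)\le\sqrt{2n_q}\,e^{-d/(256n)}$.

There are at most $n_q$ runs, so
$$\Pr(\mathcal G^c)\le2nn_qe^{-d/(256n^3)}+n_q\sqrt{2n_q}\,e^{-d/(256n)}\le\tfrac12$$
under the assumption on $d$. The error averaged over $v_1,\dots,v_n$ is thus at least $G'W/(32n)$. Some fixed choice of these vectors attains this bound, which proves (3). ∎

## Appendix B: Proof of Theorem 2

We have $J\ge R/2\ge2$ and $\ell\ge2$. Define
$$E=\frac{\lambda W^2}{J^2}=\frac{\Gamma W\sqrt\ell}{J},\qquad T=\frac{\eta\sigma^2}2,\qquad\kappa=1+\frac L\lambda.$$
The assumption on $\tau$ gives $\tau\ge2(J\sqrt\ell+LW/\Gamma)^2=2\ell J^2\kappa^2$. It follows that
$$dT=\frac{\ell}{2\lambda P}\le\frac E2,\qquad\frac{\Gamma^2}\lambda\le E,\qquad\kappa^2\eta\lambda\le\frac1{2J^2},\qquad\eta(L+\lambda)\le\frac12. \tag{12}$$

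Let $\hat f_k(w)=f_k(w)-\langle c_k-c,w\rangle$. These functions average exactly to $F$. Let $\bar n_k$ be the noise in $c_k$, and let $\bar n$ be its average over the users. By (5), $\hat f_k-F$ is $\zeta_k$-Lipschitz with $\zeta_k=\zeta+\|\bar n_k-\bar n\|$. Writing $\bar\zeta^2=\frac1K\sum_k\zeta_k^2$, we have $\mathbb E\bar\zeta^2\le2\Gamma^2$. We condition on the control variates until the final step.

### 1) The surrogate loss

Define
$$V_k(y;x)=\hat f_k(y)+\frac\lambda2\|y-x\|^2,\qquad\phi_k(x)=-T\log\int e^{-V_k(y;x)/T}dy,\qquad\Phi=\frac1K\sum_k\phi_k.$$
Let $\pi_k$ be the distribution with density proportional to $e^{-V_k(\cdot;x)/T}$, and let $\mu_k(x)$ be its mean. Then $\nabla\phi_k(x)=\lambda(x-\mu_k(x))$.

Marginals of log-concave functions are log-concave (Prékopa's theorem), so $\phi_k$ is convex. The function $\frac\lambda2\|x\|^2-\phi_k(x)$ is a positive multiple of a log-Laplace transform, so it is convex too. Hence $\Phi$ is convex and $\lambda$-smooth.

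Let $V(y;x)=F(y)+\frac\lambda2\|y-x\|^2$, with minimizer $y^*$ and minimum $M(x)$. Let $y_k^*$ and $M_k(x)$ be the minimizer and minimum of $V_k(\cdot;x)$.

**Lemma 3.** *For every $x\in\mathbb B$,*
$$M(x)-F(w^*)\le2\big(\Phi(x)-\min_{\mathbb B}\Phi\big)+2dT\log2+\frac{\bar\zeta^2}{2\lambda}.$$

*Proof.* Let $x'=(x+w^*)/2\in\mathbb B$. By convexity,
$$V_k\Big(\frac{y+w^*}2;x'\Big)\le\frac{V_k(y;x)+\hat f_k(w^*)}2\le V_k(y;x)-\frac{M_k(x)-\hat f_k(w^*)}2.$$
A change of variables in the integral gives
$$\phi_k(x')\le\phi_k(x)+dT\log2-\tfrac12\big(M_k(x)-\hat f_k(w^*)\big).$$
Strong convexity of $V$ and the Lipschitz bound on $\hat f_k-F$ give
$$M_k(x)\ge M(x)+(\hat f_k-F)(y^*)-\frac{\zeta_k^2}{2\lambda}.$$
Average both inequalities over $k$, and use $\Phi(x')\ge\min_{\mathbb B}\Phi$. ∎

### 2) The local steps

We use the following result of Dalalyan and Karagulyan [19, Theorem 1(a)]. Let $\pi\propto e^{-u}$ on $\mathbb R^d$, where $u$ is $m_0$-strongly convex and $m_1$-smooth. Let $\nu_t$ be the law of the chain $y_t=y_{t-1}-h\nabla u(y_{t-1})+\sqrt{2h}\,\xi_t$, with independent standard Gaussian $\xi_t$. If $0<h\le2/(m_0+m_1)$, the 2-Wasserstein distance satisfies
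$$\mathcal W_2(\nu_t,\pi)\le(1-m_0h)^t\,\mathcal W_2(\nu_0,\pi)+1.65\,\frac{m_1}{m_0}\sqrt{hd}. \tag{13}$$

**Lemma 4.** *Given the past, $g_j$ estimates $\nabla\Phi(x_j)$ with bias of norm at most $\Delta$ and total variance at most $v^2$, where*
$$\Delta=\frac{4\lambda W+\bar\zeta}{J^2},\qquad v^2=\frac{4/P+\bar\zeta^2}S.$$

*Proof.* *Bias.* Write $x=x_j\in\mathbb B$. Comparing $V(y^*;x)$ with $V(w^*;x)$ gives $\|x-y^*\|\le2W$. Strong convexity gives $\|y_k^*-y^*\|\le\zeta_k/\lambda$. For $Y\sim\pi_k$, integration by parts gives
$$\lambda\mathbb E\|Y-y_k^*\|^2\le\mathbb E\langle\nabla V_k(Y;x),Y-y_k^*\rangle=dT.$$
Since $\sqrt{dT/\lambda}\le W/(\sqrt2J)$, the initial distance in (13) is at most $3W+\zeta_k/\lambda$.

The update (6) is the chain above with $u=V_k(\cdot;x)/T$ and $h=\eta T$. For $t>\tau/2$, the contraction factor is at most $e^{-\ell/2}=J^{-2}$. By (12), the last term of (13) is
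$$1.65\,\kappa\sqrt{\eta\lambda}\sqrt{dT/\lambda}\le W/J^2.$$
Hence $\|\mathbb E\bar y_k-\mu_k(x)\|\le(4W+\zeta_k/\lambda)/J^2$. Multiplying by $\lambda$ and averaging over $k$ bounds the bias.

*Variance.* The map $y\mapsto y-\eta\nabla V_k(y;x)$ is $(1-\eta\lambda)$-Lipschitz. Changing one noise vector by $\xi$ therefore changes $\lambda\bar y_k$ by at most $2\|\xi\|/\tau$. By the Efron–Stein inequality, summed over coordinates, $\lambda\bar y_k$ has total variance at most $4d\sigma^2/\tau=4/P$.

Next, couple the chain for $V_k$ with the chain for $V$ through the same noises. By contraction, they stay within distance $\zeta_k/\lambda$. So $\lambda\mathbb E\bar y_k$ is within $\zeta_k$ of a vector that does not depend on $k$. Sampling $S$ users thus adds at most $\bar\zeta^2/S$ to the variance $4/(SP)$ caused by the noise. ∎

### 3) The server steps

We include the argument of [18] in order to account for the bias. Let $a_j=\gamma j$, $A_j=\gamma j(j+1)/2$ and $\xi_j=g_j-\nabla\Phi(x_j)$. Let $u$ minimize $\Phi$ on $\mathbb B$. We have $w_j-x_j=(a_j/A_j)(z_j-z_{j-1})$ and $\lambda a_j^2/A_j\le\frac12$. Therefore
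$$\begin{aligned}A_j\Phi(w_j)-A_{j-1}\Phi(w_{j-1})-a_j\Phi(u)&\le a_j\langle\nabla\Phi(x_j),z_j-u\rangle+\tfrac14\|z_j-z_{j-1}\|^2\\&\le\tfrac12\|z_{j-1}-u\|^2-\tfrac12\|z_j-u\|^2+a_j^2\|\xi_j\|^2-a_j\langle\xi_j,z_{j-1}-u\rangle.\end{aligned}$$
The first line uses smoothness and convexity. The second uses the optimality condition of the projection and Young's inequality. Summing over $j$ and applying Lemma 4 gives
$$\mathbb E\Phi(w_J)-\min_{\mathbb B}\Phi\le\frac{W^2}{\gamma J^2}+\gamma J(v^2+\Delta^2)+2W\Delta. \tag{14}$$

### 4) The last round

Fix $x=w_J$ and write $V=V(\cdot;x)$. The update (6) reads $y_t=y_{t-1}-\eta(\nabla V(y_{t-1})+\xi_t)$. Here $\xi_t$ is the sum of $n_t$ and a vector of norm at most $\zeta_k$ that is determined by the past. Smoothness, strong convexity and $\eta(L+\lambda)\le\frac12$ give
$$V(y_t)-M(x)\le\frac{\|y_{t-1}-y^*\|^2-\|y_t-y^*\|^2}{2\eta}+\eta\|\xi_t\|^2-\langle\xi_t,y_{t-1}-y^*\rangle-\frac\lambda2\|y_{t-1}-y^*\|^2.$$
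The last two terms together have expectation at most $\zeta_k^2/(2\lambda)$.

Sum over $t$, discard the nonnegative left sides with $t\le\tau/2$, and apply Jensen's inequality. We have $F\le V$, $\eta d\sigma^2=2dT$, and
$$\frac{\|x-y^*\|^2}{\eta\tau}=\frac{\lambda\|x-y^*\|^2}{\ell}\le M(x)-F(w^*).$$
Hence
$$\mathbb EF(\bar y_k)-F(w^*)\le2\big(M(x)-F(w^*)\big)+4dT+\frac{2\zeta_k^2}\lambda. \tag{15}$$
By convexity, the output satisfies the same bound with $\bar\zeta^2$ in place of $\zeta_k^2$.

Finally, average over the control variates. Since $\Gamma\le\lambda W$, we have $\mathbb Ev^2\le6\Gamma^2/S$ and $\mathbb E\Delta^2\le36E^2/W^2$. With our choice of $\gamma$, the right side of (14) has expectation at most $21E+7\Gamma W/\sqrt{SJ}$. Lemma 3, (15) and (12) then bound the error by $O(E+\Gamma W/\sqrt{SJ})$.

For the mini-batch variant, (14) applies with $\Phi=F$, $\lambda=L$, $\Delta=0$ and $v^2=(1/P+\bar\zeta^2)/S$. It gives error $O(LW^2/J^2+\Gamma W/\sqrt{SJ})$. Since $R/2\le J\le R$, the two bounds prove (7). ∎

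## Appendix C: Proofs of the Corollaries

*Proof of Corollary 1.* For a common schedule, the left side of (2) is $G^2\Lambda+\sum_r\min\{1,G^2SP_r\}$. Apply Theorem 1 once with $G^2=1/(S\Lambda)$ and $N=2$, and once with $G^2=R/\Lambda$ and $N=2R$. The larger of the two bounds is at least half their sum, which gives (4).

For Schemes 1 and 2 with $R'<R$, take $G^2=R'/\Lambda$. In the decay phase, $P_{R-j}\le\bar\beta^j\Lambda$. Therefore
$$\sum_r\min\{1,G^2SP_r\}\le R_{\rm th}+\sum_{j\ge0}\min\{1,SR'\bar\beta^j\}\le R_{\rm th}+\frac{2+\log(SR')}{1-\bar\beta}\le2R'.$$
The last step uses $\log(SR')\le2\log(SR_0)$. Theorem 1 applies with $N=3R'$. ∎

*Proof of Corollary 2.* For (a), note that every $P_k^{(r)}$ is at most $Q$. Theorem 1 with $G^2=1/Q$ and $N=2R$ gives
$$A\mathcal E^*\ge c_0\min\Big\{\frac{\mathcal E^*\sqrt K}{R},\frac{LW^2}{R^2}\Big\}.$$

For (b), the budgets imply $\Lambda\le RQ$ and $S\Lambda\le KQ$. The first inequality, the first term of (4) and the assumption on $LW^2$ give $R\ge c_AK/S$. The second inequality and the second term of (4) give $R\ge c_A\min\{S,R_{\rm mb}\}$.

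For the converse, let $R$ be a sufficiently large constant multiple of the expression in (8), rounded up, and set $P=Q/(2+2pR)$. Then $\Gamma^2\le2/P\le8pR/Q$. The bound (7) becomes
$$O\Big(\mathcal E^*+\min\Big\{\frac{LW^2}{R^2},\;\mathcal E^*\sqrt{\frac{S\log R}R}\Big\}\Big)=O(\mathcal E^*).$$

By the Chernoff bound, the probability that some user is sampled more than $2pR$ times is at most $Ke^{-pR/3}\le\frac12$. Draw all the samples before training, and redraw them until this does not happen. Every user then respects its budget, including its visits in Step 1. The excess loss is nonnegative, so this conditioning at most doubles the error. ∎
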